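# How Far Is the Delaunay Triangulation from Minimizing the Maximum Circumradius?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Δ-DOGS optimization algorithm builds its uncertainty function on a Delaunay triangulation, on the ground that no other triangulation has a smaller maximum circumradius. This is true in the plane, but not in higher dimensions. We determine where it fails and by how much. In every dimension, the Delaunay triangulation minimizes the largest circumradius around each interior node, so a loss can only come from simplices with all their vertices on the boundary of the convex hull. For a fixed hull, the ratio to the optimum is bounded independently of the number and position of the nodes. For every three-dimensional hull, its supremum is exactly $\sec(\phi/2)$, where $\phi$ is the largest dihedral angle. In dimension $d\ge3$, it is exactly $\sqrt{d-1}$ for a box and $\sqrt{\lfloor (d+2)^2/4\rfloor/(d+1)}$ for a regular simplex. For general hulls of dimension four or more, we give upper and lower bounds.

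## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } R(T)=\max_{S\in T}R_S \text{ over all triangulations } T \text{ of } X, \tag{1}$$

where $X\subset\mathbb R^d$ is a finite set of nodes whose convex hull $P$ has nonempty interior, and $R_S$ is the circumradius of the $d$-simplex $S$. A triangulation of $X$ is a simplicial complex with union $P$ and vertex set exactly $X$.

The problem arises in the Δ-DOGS algorithm of Beyhaghi, Cavaglieri and Bewley [1]. There $P$ is a box, and $X$ consists of its corners and the other points evaluated so far. The uncertainty on a simplex $S$ with circumcenter $x_S$ is $e(x)=R_S^2-|x-x_S|^2$. Since $|\nabla e|$ attains its maximum $2R_S$ at the vertices of $S$, the Lipschitz constant of $e$ is exactly $2R(T)$. In [1, Section 2.3], the Delaunay triangulation is chosen because it is said to solve (1), with no restriction on $d$.

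A first group of optimality results for the Delaunay triangulation is planar. For $d=2$ it does solve (1) [6], and Musin [12] proved a stronger statement about the whole list of circumradii. Such results are obtained by flipping edges. In three dimensions, flipping can get stuck [10], and planar optimality properties may fail. This happens for the maximum circumradius (see [4]) and for the Voronoi functional [9].

A second group of results holds in every dimension and comes from lifting the nodes to a paraboloid. The Delaunay triangulation minimizes $e$ at each point, and therefore every $L^p$ norm of $e$ [3, 13]; see [8] for infinite point sets. In particular, Rajan [13] showed that it minimizes the largest radius of a *smallest enclosing* ball of a simplex. This argument settles (1) when the center of the largest Delaunay sphere lies in $P$. It does not compare the flat simplices whose centers are far outside $P$, and these are the ones that make $R(T)$ large. The later version [2] of Δ-DOGS controls them by moving nodes, without comparing triangulations of the same nodes.

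We therefore ask how much can be lost by using the Delaunay triangulation in (1). Let $R_D(X)$ be its maximum circumradius, let $R_*(X)$ be the optimal value of (1), and define

$$\gamma(P)=\sup\left\{\frac{R_D(X)}{R_*(X)}:\ X \text{ finite},\ \operatorname{conv}X=P\right\}. \tag{2}$$

We know of no earlier finite bound on $\gamma(P)$ for any polytope of dimension $d\ge3$. We will show that $1<\gamma(P)<\infty$ for all such polytopes. We determine $\gamma(P)$ for every three-dimensional polytope, and in all dimensions for the two domains discussed in [1], the box and the simplex (taken to be regular). We also show that the assertion of [1] is correct in every dimension when all nodes other than the corners are interior to the box.

Section 2 contains the general bounds and the construction of worst-case point sets. Section 3 evaluates the bounds on specific domains, and Section 4 states what remains open.

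## 2 Description of the bounds

A triangulation is Delaunay if no circumsphere encloses a node. We use the standard fact [7] that its circumspheres are exactly the spheres which pass through $d+1$ affinely independent nodes and enclose none. Thus $R_D(X)$ does not depend on how ties are broken, and no general position is assumed.

For $v\in P$, the tangent and normal cones are

$$C_v=\{s(x-v):x\in P,\ s\ge0\},\qquad N_v=\{\nu:\nu\cdot u\le0 \text{ for all } u\in C_v\}.$$

Let $F(\nu)$ be the face of $P$ on which $\nu\cdot x$ is maximal, with $F(0)=P$. Then $\nu\in N_v$ if and only if $v\in F(\nu)$. The nearest-point map $\Pi$ onto $P$ is continuous, and $\Pi(y)=v$ if and only if $y-v\in N_v$. By Moreau's theorem [11], every $o\in\mathbb R^d$ has a unique decomposition

$$o-v=t+\nu,\qquad t\in C_v,\quad \nu\in N_v,\quad t\cdot\nu=0. \tag{3}$$

Our starting point is an infinitesimal form, at a node, of the pointwise minimality of $e$.

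**Lemma 1.** *Let $T$ be any triangulation of $X$, let $o\in\mathbb R^d$, and let $v$ be a node nearest to $o$. For each $u\in C_v$ there is a $d$-simplex $S\in T$ with vertex $v$ such that*

$$u\cdot(o-v)\le u\cdot(x_S-v). \tag{4}$$

*In particular, the vector $t$ in (3) satisfies $|t|\le R_S$ for some such $S$.*

*Proof.* Choose $S$ containing $v+su$ for all small $s\ge0$. Then $v$ is a vertex of $S$, and $u$ is a nonnegative combination of the vectors $w-v$, where $w$ runs over the other vertices. Since $|w-o|\ge|v-o|$ and $|w-x_S|=|v-x_S|$, we have

$$2(w-v)\cdot(o-v)\le|w-v|^2=2(w-v)\cdot(x_S-v).$$

Combining these inequalities gives (4). For $u=t$, it yields $|t|^2\le|t|R_S$. □

**Theorem 1.** *Let $v$ be a node in the interior of $P$, in any dimension. For every triangulation $T$ of $X$, the Voronoi cell of $v$ lies in the convex hull of the circumcenters of the $d$-simplices of $T$ at $v$. The largest circumradius at $v$ is minimized by the Delaunay triangulation. Consequently, $R_D(X)=R_*(X)$ whenever some Delaunay simplex of maximum circumradius has an interior vertex.*

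*Proof.* Here $C_v=\mathbb R^d$. By (4), no hyperplane strictly separates a point $o$ of the Voronoi cell from the circumcenters at $v$, which proves the first claim. If $o$ is the center of a Delaunay simplex at $v$, then $t=o-v$, and $|t|$ is the radius of that simplex. Lemma 1 gives the other claims. □

**Remark 1.** *If $P$ is a box and every node other than its corners is interior, then $R_D(X)=R_*(X)$. Indeed, a simplex without an interior vertex is inscribed in the circumsphere of the box. It can be Delaunay only if there are no interior nodes, and then all triangulations have the same radii.*

The loss caused by boundary nodes is governed by the normals of $P$. Call $(n;\nu_1,\dots,\nu_q)$ a *configuration* if

$$|n-\nu_j|\le1 \text{ for all } j,\quad\text{and no hyperplane contains all the faces } F(\nu_j). \tag{5}$$

Call it *local* if, in addition, the faces $F(\nu_j)$ contain a common edge of $P$. Let $\beta(P)$ be the supremum of $|n|$ over all configurations, and $\alpha(P)$ the supremum over local ones. Both depend only on the normal cones of $P$.

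For example, let $d\ge3$, and let two adjacent facets with outward unit normals $a_1,a_2$ meet at the interior dihedral angle $\phi$. Take $n$ of length $\sec(\phi/2)$ along $a_1+a_2$, and $\nu_j=\tan(\phi/2)\,a_j$. This is a local configuration, so

$$\alpha(P)\ge\sec(\phi/2)>1. \tag{6}$$

We call $P$ *non-obtuse* if $a_i\cdot a_j\le0$ for the outward normals of any two distinct facets. Boxes and regular simplices are non-obtuse.

**Theorem 2.** *Let $P$ be a convex polytope of dimension $d\ge3$.*

*(a) We have $1<\alpha(P)\le\gamma(P)\le\beta(P)<\infty$.*

*(b) If $P$ is non-obtuse, then $\gamma(P)=\alpha(P)$.*

*(c) If $d=3$ and $\phi$ is the largest dihedral angle of $P$, then $\gamma(P)=\alpha(P)=\sec(\phi/2)$.*

The upper bounds are proved in Sections 2.1–2.3, and the inequality $\gamma\ge\alpha$ in Section 2.4.

### 2.1 General domains

Fix $X$, put $\rho=R_*(X)$, and consider a Delaunay simplex with vertices $v_0,\dots,v_d$, center $o$ and radius $R$. In Sections 2.1–2.3 we may assume that $R>\rho$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=\rho/R$.

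Write $o-v_j=t_j+\nu_j$ as in (3). Lemma 1 gives $|t_j|\le\rho$, hence

$$|\nu_j|\ge R\cos\theta>0. \tag{7}$$

Since $\nu_j\cdot(o-v_j)=|\nu_j|^2>0$, the center $o$ is outside $P$. Put

$$z=\Pi(o),\qquad b=\frac{o-z}{|o-z|}.$$

The centroid of the simplex belongs to $P$ and to the open circumball, so $|o-z|<R$. This open ball contains no vertex of $P$, because the vertices of $P$ are nodes.

**Lemma 2.** *For each $j$ there is a continuous path of unit vectors $b_s$, $0\le s\le1$, from $b$ to $\nu_j/|\nu_j|$, such that for every $s$:*

*(i) $b\cdot b_s\ge\cos\theta$;*

*(ii) $F(b_s)$ contains an edge of $P$.*

*Proof.* We drop the index $j$. Let

$$o_s=o-st=v+\nu+(1-s)t,\qquad z_s=\Pi(o_s).$$

The point $o_s$ is at distance $|\nu|$ from the half-space $\{x:\nu\cdot(x-v)\le0\}$, which contains $P$. Hence $|o_s-z_s|\ge|\nu|$, and $b_s=(o_s-z_s)/|o_s-z_s|$ is well defined and continuous. It has the required endpoints, since $z_0=z$ and $z_1=v$. Both (i) and (ii) are closed conditions on $b_s$, so we may assume that $s<1$.

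The affine function $\ell(y)=b_s\cdot(y-z_s)$ is nonpositive on $P$. Therefore

$$\ell(o_1)\le\ell(v)+|\nu|\le|\nu|\le\ell(o_s)=(1-s)\ell(o)+s\,\ell(o_1),$$

which forces $\ell(o)\ge|\nu|$. By (7),

$$b_s\cdot(o-z)=\ell(o)-\ell(z)\ge R\cos\theta .$$

Dividing by $|o-z|<R$ proves (i).

For (ii), note that $t\ne0$, since otherwise $z=v$ and $|o-z|=R$. Thus $t\cdot(o_s-v)=(1-s)|t|^2>0$. As $t\in C_v$, it follows that $o_s-v\notin N_v$, that is, $z_s\ne v$. Now $z_s$ is the unique minimizer over $P$ of

$$(1-s)|x-o|^2+s|x-o_1|^2,$$

because this function differs from $|x-o_s|^2$ by a constant. Its second term is minimized at $v$. Comparing the values at $z_s$ and $v$ therefore gives $|z_s-o|<|v-o|=R$. So $z_s$ is not a vertex of $P$. Since $z_s\in F(b_s)$, this face contains an edge. □

By (i) at $s=1$,

$$\Big|\,b-\cos\theta\,\frac{\nu_j}{|\nu_j|}\Big|^2\le1-\cos^2\theta=\sin^2\theta .$$

Moreover, $v_j\in F(\nu_j)$, and the $v_j$ are affinely independent. Hence

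$$\Big(\frac{b}{\sin\theta};\ \cot\theta\,\frac{\nu_0}{|\nu_0|},\ \dots,\ \cot\theta\,\frac{\nu_d}{|\nu_d|}\Big) \tag{8}$$

is a configuration whose first vector has length $R/\rho$. This proves $\gamma(P)\le\beta(P)$.

To see that $\beta(P)$ is finite, suppose that there are configurations with $|n|\to\infty$. Along a subsequence, the set of faces in (5) is fixed and $n/|n|$ tends to a unit vector $n_\infty$. The vectors $\nu_j/|n|$ have the same limit. All these faces therefore lie in the proper face $F(n_\infty)$, which contradicts (5).

### 2.2 Non-obtuse domains

For a non-obtuse polytope, the configuration (8) turns out to be local. The argument is the usual comparison principle for complementarity problems with nonpositive off-diagonal entries [5].

**Lemma 3.** *If $P$ is non-obtuse, then $z\in F(\nu_j)$ for all $j$.*

*Proof.* Drop the index $j$, and expand in the outward unit facet normals:

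$$\nu=\sum_i\mu_ia_i,\qquad o-z=\sum_i\lambda_ia_i .$$

The coefficients can be chosen nonnegative, with $\mu_i=0$ unless $v\in F(a_i)$, and $\lambda_i=0$ unless $z\in F(a_i)$. If $\mu_i>0$, then $a_i\cdot t\le0$, and $\nu\cdot t=0$ forces $a_i\cdot t=0$.

Put $w_+=\sum(\mu_i-\lambda_i)_+a_i$ and $w_-=\sum(\lambda_i-\mu_i)_+a_i$. Then $w_+-w_-=z-v-t$. The two sums involve different facets, so $w_+\cdot w_-\le0$. Thus

$$0\le w_+\cdot(w_+-w_-)=\sum_i(\mu_i-\lambda_i)_+\;a_i\cdot(z-v).$$

Each term on the right is nonpositive, so each vanishes. If $\mu_i>0$ and $z\notin F(a_i)$, then $\lambda_i=0$ and the $i$-th term would be negative. Hence $z\in F(a_i)$ whenever $\mu_i>0$, and so $\nu\cdot z=\nu\cdot v$. □

The intersection of the faces $F(\nu_j)$ is thus a face containing $z$. Since $z$ is not a vertex, this face contains an edge. Hence $\gamma(P)\le\alpha(P)$ for non-obtuse $P$.

### 2.3 Three-dimensional domains

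Let $d=3$, with no restriction on the angles. The unit vectors $a$ for which $F(a)$ contains an edge form a graph on the unit sphere. Its vertices are the facet normals. Each edge of $P$ contributes a great-circle arc joining the normals of its two facets, and these arcs meet only at their endpoints. Adjacent vertices are at angular distance at least $\pi-\phi$.

The *open star* of a facet normal $a$ consists of the arcs at $a$, with their other endpoints removed. Every $a'$ in this star satisfies $F(a')\subset F(a)$.

Let $Z$ be the union of the four paths of Lemma 2. It is a path-connected subset of the graph, of angular diameter at most $2\theta$. Suppose that $2\theta<\pi-\phi$. If $Z$ contains a facet normal $a$, then it contains no neighbor of $a$, so it cannot leave the open star of $a$. If it contains no facet normal, then it lies in one open arc, and again in an open star.

In both cases, the four faces $F(\nu_j)$ lie in one facet. Then $v_0,\dots,v_3$ are coplanar, a contradiction. Therefore $2\theta\ge\pi-\phi$, and

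$$\frac R\rho=\frac1{\sin\theta}\le\sec\frac\phi2 .$$

Together with (6), this gives $\gamma(P)\le\sec(\phi/2)\le\alpha(P)$.

**Remark 2.** *For $d=2$, only finitely many unit vectors satisfy condition (ii) of Lemma 2. The paths are then constant, and $R>\rho$ would force the three vertices to be collinear. This recovers the planar theorem without flips.*

### 2.4 Worst-case point sets

We now show that $\gamma(P)\ge\alpha(P)$. The idea is to place a small cluster of nodes next to a face of $P$. The Delaunay triangulation will have a very large sphere with its center in the direction $n$. A competing triangulation will use the shorter vectors $n-\nu_j$ instead. We first normalize the configuration.

**Lemma 4.** *If $1<g<\alpha(P)$, there is a local configuration with $|n|>g$ and*

$$n=\sum_jc_j\nu_j,\qquad c_j>0,\qquad \sum_jc_j>1. \tag{9}$$

*Proof.* Take a local configuration with $|n|>g$. After shrinking all its vectors slightly, the closed unit balls about the $\nu_j$ have $n$ as a common interior point. Replace $n$ by a point of largest norm in their intersection. The Karush–Kuhn–Tucker conditions give $n=\sum\kappa_j(n-\nu_j)$ with $\kappa_j\ge0$. Then $\kappa=\sum\kappa_j\ge|n|>1$, and

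$$n=\sum_j\frac{\kappa_j}{\kappa-1}\,\nu_j .$$

These coefficients have sum greater than one. Increase each of them slightly, and rescale all vectors by a factor close to one to restore (5). The faces $F(\nu_j)$ are unchanged. □

Fix such a configuration. By (9), the face $G=\bigcap_jF(\nu_j)$ equals $F(n)$, and $1\le\dim G\le d-1$. Place the origin in the relative interior of $G$. Let $U$ be the span of $G$, let $V=U^\perp$ and $k=\dim V$, and write points as $(x,y)\in U\times V$. The vectors $n$ and $\nu_j$ lie in $V$.

The tangent cone of $P$ at the origin is $U\times C$, where $C\subset V$ is a $k$-dimensional polyhedral cone. For nonzero $y\in C$ we have $\nu_j\cdot y\le0$ and $n\cdot y<0$. Define

$$h(y)=\max_j\,(\nu_j-n)\cdot y,\qquad Q=\{y\in C:h(y)\le1\}.$$

By (9), $\max_j\nu_j\cdot y\ge n\cdot y/\sum c_j$. Consequently,

$$0<h(y)\le-n\cdot y\qquad\text{for } y\in C\setminus\{0\}, \tag{10}$$

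with equality on the right if $\nu_j\cdot y=0$ for some $j$.

Thus $Q$ is a polytope. The set $Y$ of its nonzero vertices generates $C$, and on $Y$ we have $h(y)=1$ and $n\cdot y\le-1$. Moreover,

$$Y_0=\{y\in Y:n\cdot y=-1\}\quad\text{spans } V. \tag{11}$$

Indeed, the face $C\cap\nu_j^\perp$ of $C$ is generated by the elements of $Y$ that it contains, and these belong to $Y_0$. So every $F(\nu_j)$ lies in $U\times\operatorname{span}Y_0$, and (11) follows from (5).

The surface $\{y\in C:h(y)=1\}$ is the union of the facets of $Q$ that miss the origin. Triangulate these facets compatibly and without new vertices, for instance by pulling [7], and call the result $L$. Each $(k-1)$-simplex of $L$ lies in a hyperplane

$$(n-\nu_j)\cdot y=-1 \tag{12}$$

for some $j$, and its vertices form a basis of $V$.

Write $*$ for the join of simplices or complexes. In the triangulation $0*L$ of $Q$, bisect the edges at the origin one after another, and then discard the simplices containing the origin. What remains is a triangulation $M$ of the shell $\{y\in C:\frac12\le h(y)\le1\}$, which has $L$ and $\frac12L$ as subcomplexes.

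Choose $r>0$ so that $P$ and $U\times C$ agree in the ball of radius $2r$ about the origin. Since $\dim U\ge1$, every vertex of $P$ has norm at least $2r$. Let $\Sigma$ be a full-dimensional regular simplex in $U$ with center $0$ and circumradius $r$. Choose $\varepsilon_0>0$ so that $\varepsilon_0Q$ lies in the ball of radius $r$, and put

$$\varepsilon_i=2^{-i}\varepsilon_0,\qquad P_i=\operatorname{conv}(\Sigma\cup\varepsilon_iQ)\subset P .$$

**Algorithm 1.** *Given $m\ge1$, form $T_m$ from three families of $d$-simplices.*

1. *Outer simplices. Start from the triangulation $\Sigma*\varepsilon_0L$ of $P_0$. Add the vertices of $P$ one at a time, joining each to the boundary faces visible from it. Keep only the added simplices.*
2. *Intermediate simplices. Take $\Sigma'*\varepsilon_i\mu$ for every facet $\Sigma'$ of $\Sigma$, every $k$-simplex $\mu$ of $M$, and $0\le i<m$.*
3. *Inner simplices. Take $\Sigma*\varepsilon_m\lambda$ for every $(k-1)$-simplex $\lambda$ of $L$.*

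The node set $X_m$ consists of the vertices of $P$, the vertices of $\Sigma$, and the points $(0,\varepsilon_iy)$ with $y\in Y$ and $0\le i\le m$.

**Lemma 5.** *$T_m$ is a triangulation of $X_m$. As $m\to\infty$,*

$$R(T_m)\le\frac{r^2}{2\varepsilon_m}\big(1+o(1)\big),\qquad R_D(X_m)\ge\frac{r^2}{2\varepsilon_m}\big(|n|-o(1)\big). \tag{13}$$

*Proof.* Let $\sigma(x)=\min\{s\ge0:x\in s\Sigma\}$. Then

$$P_i=\{(x,y)\in U\times C:\ \sigma(x)+h(y)/\varepsilon_i\le1\}.$$

This polytope is triangulated by $\Sigma*\varepsilon_iL$, and equality holds exactly on the subcomplex $\partial\Sigma*\varepsilon_iL$. The rest of $P_i$ is relatively open in $P$. Step 1 is a placing triangulation [7], and it follows that the outer simplices meet $P_0$ only in $\partial\Sigma*\varepsilon_0L$.

The complexes $\varepsilon_iM$, $0\le i<m$, together with $0*\varepsilon_mL$, triangulate $\varepsilon_0Q$. Their join with $\partial\Sigma$ triangulates $P_0$ and contains $\partial\Sigma*\varepsilon_0L$, so it fits the outer simplices. In this triangulation, the simplices at the origin fill $P_m$ and meet the others in $\partial\Sigma*\varepsilon_mL$. They can therefore be replaced by $\Sigma*\varepsilon_mL$. The result is $T_m$, which is thus a triangulation.

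We next estimate its radii. The outer simplices do not depend on $m$. If $(c',c'')\in U\times V$ is the center of an intermediate simplex, then $c''$ is the circumcenter of $\varepsilon_i\mu$ in $V$, which is bounded uniformly in $i$. For a vertex $y$ of $\varepsilon_i\mu$, the other component satisfies

$$2c'\cdot x=r^2-|y|^2+2c''\cdot y\qquad\text{for all vertices } x \text{ of } \Sigma'.$$

These vertices form a basis of $U$, so $c'$ is bounded too. Hence the outer and intermediate radii are bounded independently of $m$.

Write $\varepsilon=\varepsilon_m$. The spheres through the vertices of $\Sigma$ have centers $(0,r^2w/(2\varepsilon))$ with $w\in V$, and radii

$$\frac{r^2}{2\varepsilon}\sqrt{|w|^2+4\varepsilon^2/r^2}. \tag{14}$$

A point $(x,y)$ is inside such a sphere, or on it, according as

$$r^2-|x|^2-|y|^2+\frac{r^2}{\varepsilon}\,w\cdot y \tag{15}$$

is positive or zero. For the inner simplex $\Sigma*\varepsilon\lambda$, this gives $w\cdot y=-1+\varepsilon^2|y|^2/r^2$ at the vertices $y$ of $\lambda$. By (12), $w\to n-\nu_j$ for some $j$. Since $|n-\nu_j|\le1$, the first inequality in (13) follows.

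To find a large Delaunay sphere, consider the linear program

$$\text{maximize }\sum_{y\in Y_0}w\cdot y\quad\text{subject to}\quad w\cdot y\le-1+\frac{\varepsilon^2|y|^2}{r^2}\ \text{ for all } y\in Y. \tag{16}$$

The point $n$ is feasible, the objective is bounded above, and $Y$ spans $V$. Hence there is an optimal $w$ at which $k$ linearly independent constraints are tight. Each term of the objective is at most $-1+O(\varepsilon^2)$, while their sum is at least its value $-|Y_0|$ at $n$. So $w\cdot y=-1+O(\varepsilon^2)$ for all $y\in Y_0$, and $w\to n$ by (11).

The corresponding sphere passes through the vertices of $\Sigma$ and through $k$ linearly independent nodes in $V$. These are $d+1$ affinely independent nodes. For large $m$ we have $w\cdot y\le-\frac12$ on $Y$, and the sphere encloses no node:

- At $(0,\varepsilon y)$ with $y\in Y$, expression (15) is nonpositive by (16).
- At $(0,2^l\varepsilon y)$ with $l\ge1$, it is less than $r^2(1+2^lw\cdot y)\le0$.
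- At a vertex of $P$, it is negative, because $w\cdot y\le0$ on $C$ and $|x|^2+|y|^2\ge4r^2$.

It is therefore a Delaunay circumsphere, and (14) gives the second inequality in (13). □

By (13), $\gamma(P)\ge|n|>g$. Letting $g$ increase to $\alpha(P)$ completes the proof of Theorem 2.

## 3 Results

We now evaluate the worst ratio for the box used in [1], and for the regular instance of the simplex proposed there as an alternative.

**Theorem 3.** *Let $d\ge3$.*

- *For every box $P$, whatever its side lengths,*

$$\gamma(P)=\sqrt{d-1}. \tag{17}$$

- *For a regular simplex $P$,*

$$\gamma(P)=\sqrt{\frac{\lfloor(d+2)^2/4\rfloor}{d+1}}. \tag{18}$$

*Proof.* By Theorem 2(b), it suffices to compute $\alpha(P)$. We write $\mathbf e_i$ for the coordinate vectors.

For the box, consider a local configuration whose common edge is parallel to the last axis. All the $\nu_j$ have last coordinate zero. Fix $i<d$. If every $\nu_j$ had a nonzero $i$-th coordinate, then every $F(\nu_j)$ would lie in the facet orthogonal to $\mathbf e_i$ that contains the edge, contrary to (5). Some $\nu_j$ therefore vanishes in both coordinates $i$ and $d$, which gives $n_i^2+n_d^2\le1$. Summing over $i<d$, we obtain $|n|^2\le d-1$.

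Equality holds for $n=\mathbf e_1+\dots+\mathbf e_{d-1}$ and $\nu_j=n-\mathbf e_j$, $j<d$. The faces $F(\nu_j)$ are then the $d-1$ two-dimensional faces through one edge.

For the simplex, take $P=\operatorname{conv}(\mathbf e_1,\dots,\mathbf e_{d+1})$ within its affine hull in $\mathbb R^{d+1}$. The vectors $n$ and $\nu_j$ then have coordinate sum zero. Let $i$ index a smallest coordinate of $n$. By (5), one of the vectors $\nu_j$, call it $\nu$, has $\mathbf e_i\in F(\nu)$, so its $i$-th coordinate is its largest.

Subtract $n_i$ from every coordinate of $n$ and of $\nu$. The first vector becomes $\xi\ge0$ with $\xi_i=0$. The second has largest coordinate $\eta\ge0$, attained at $i$. Therefore

$$\eta^2+\sum_l(\xi_l-\eta)_+^2\le1,\qquad |n|^2=\sum_l(\xi_l-\bar\xi)^2, \tag{19}$$

where $\bar\xi$ is the mean. The last sum is convex in each coordinate. We can thus move each coordinate in $(0,\eta)$ to $0$ or $\eta$ without decreasing this sum and without changing the constraint.

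Now $\xi$ has $k\ge1$ zero coordinates, and $m=d+1-k$ positive coordinates which are all at least $\eta$. We may assume that $m\ge1$. Let $\mu$ be the mean of the positive coordinates, and $s$ the sum of their squared deviations from $\mu$. By (19),

$$1\ge\eta^2+m(\mu-\eta)^2+s\ge\frac m{m+1}\mu^2+s .$$

Since $k(m+1)\ge d+1$, it follows that

$$|n|^2\le\frac{km}{d+1}\mu^2+s\le\frac{k(m+1)}{d+1}\le\frac{\lfloor(d+2)^2/4\rfloor}{d+1}.$$

For equality, take a set $I$ of $m=\lceil d/2\rceil\ge2$ indices. Let $n$ and $\nu_j$, $j\notin I$, be obtained by subtracting the mean from

$$\sqrt{\frac{m+1}m}\;\mathbf 1_I\qquad\text{and}\qquad\sqrt{\frac m{m+1}}\;\mathbf 1_{I\cup\{j\}},$$

respectively. Then $|n-\nu_j|=1$ and $|n|^2=k(m+1)/(d+1)$, which is the claimed value. The faces $F(\nu_j)$ together contain all vertices of $P$, and they share the face spanned by $I$. So this is a local configuration. □

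Some values of $\gamma$ are as follows.

| $d$ | 3 | 4 | 6 | 10 |
|---|---|---|---|---|
| Box | 1.414 | 1.732 | 2.236 | 3.000 |
| Regular simplex | 1.225 | 1.342 | 1.512 | 1.809 |

For a three-dimensional box, the construction is easy to picture. Let an edge lie along the first axis. The innermost nodes are

$$(\pm r,0,0),\qquad A=(0,\varepsilon,0),\qquad B=(0,0,\varepsilon),\qquad E=(0,\varepsilon,\varepsilon).$$

The Delaunay triangulation joins the two nodes on the edge to $AB$, with a radius close to $\sqrt2\,r^2/(2\varepsilon)$. The triangulation $T_m$ joins them to $AE$ and to $EB$, with radii close to $r^2/(2\varepsilon)$.

In high dimensions, the regular simplex halves the worst ratio of the box. Asymptotically, no simple polytope (one with exactly $d$ facets at each vertex) does better.

**Theorem 4.** *Every simple polytope $P$ of dimension $d\ge3$ satisfies $\gamma(P)\ge\frac12\sqrt{d-1}$.*

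*Proof.* An edge lies in exactly $d-1$ facets, whose unit normals $a_1,\dots,a_{d-1}$ are linearly independent. For a uniformly random set $I$ of indices, the mean of $|\sum_{i\in I}a_i|^2$ is

$$\frac{d-1}4+\frac14\Big|\sum_ia_i\Big|^2 .$$

Choose $I$ so that $n=\sum_{i\in I}a_i$ has $|n|^2\ge(d-1)/4$, and put $\nu_j=n-a_j$ for $j\in I$. The face $F(\nu_j)$ is the intersection of the facets $F(a_i)$ with $i\in I\setminus\{j\}$. As $P$ is simple, it contains the face $F(n)$, which has codimension $|I|$, and also a point outside $F(a_j)$. These $|I|$ points and $F(n)$ affinely span $\mathbb R^d$. The configuration is therefore local, and Theorem 2(a) applies. □

## 4 Conclusions

The failure of the Delaunay triangulation to minimize the maximum circumradius in dimension $d\ge3$ is entirely a boundary effect. It occurs for some point set in every convex polytope, and its size is limited by the normals of that polytope alone.

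For Δ-DOGS, this supports the choice made in [1] in a precise form. As long as the corners are the only boundary nodes, the Delaunay uncertainty function has the smallest Lipschitz constant offered by any triangulation. For arbitrary evaluation points in the box, this constant is at most $\sqrt{d-1}$ times the smallest one, and the factor cannot be lowered. The worst-case sets are admissible as initial points, but we do not claim that the iteration produces them from a typical start.

Two questions remain open. For polytopes of dimension $d\ge4$ that are not non-obtuse, we have proved only $\alpha(P)\le\gamma(P)\le\beta(P)$, and we do not know the exact value. We also do not know whether a lower bound of order $\sqrt d$ holds for all polytopes, and not only for simple ones.
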